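# Overlap Determines Error: Two-Sided, Dimension-Free Guarantees for Ensembles of Projected Linear Discriminants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaging ensembles of projected Fisher linear discriminants, learned from $N$ Gaussian observations in dimension $d>N$. Durrant and Kabán bounded the error of the infinite ensemble with Gaussian projections. For balanced classes their bound is informative only when the squared Mahalanobis distance between the classes is at least of order $\kappa(d/N)^2$, where $\kappa$ is the condition number of the covariance.

We replace it by a two-sided tail bound, valid for every covariance, every ensemble size and every data-independent choice of projections, including random subspaces. It expresses the error through the pairwise overlaps of the projections, with constants independent of $d$ and $\kappa$. The required squared distance falls to order $\kappa(d/N)^{1/2}$, and we show that for $d\gg N$ no classifier can improve on this order or on its leading constant. We also determine how many members the classifier needs. The order is $d/k$ for spherical classes and $k$-dimensional Gaussian projections, and it can be independent of $d$ when the spectrum decays.

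**Keywords:** Random Projections, Random Subspaces, Ensemble Learning, Linear Discriminant Analysis, Learning Theory

## 1. Introduction

When features outnumber observations the sample covariance is singular and Fisher's linear discriminant (FLD) is undefined. One remedy is to fit FLD in many low-dimensional projections of the data and average the results. The corresponding precision matrix estimate is due to Marzetta, Tucci and Simon [15].

Durrant and Kabán [7] analysed the classifier. Their main result, Theorem 3.2 of [7], bounds its generalization error with high probability when the projections are Gaussian and the ensemble is infinite. The bound is one-sided, and it deteriorates quickly with the dimension and the condition number. They left open the behaviour of finite ensembles and of ensembles built on random subspaces [9].

Later work has taken two routes. Niyazi et al. found the limiting error for Gaussian projections, first for the infinite ensemble [16] and then for a fixed number of members [17]. These are the closest results to ours. They are exact, but only in the limit where the sample size, data dimension and projection dimension grow in proportion. Kabán [10, 11] showed that, under mild assumptions, $O(d)$ members bring the ensemble's precision matrix close to its limit in spectral norm.

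Related formulae are known for regression. LeJeune et al. [13] computed the risk of feature-subsampled least squares with identity covariance. Ruben and Pehlevan [20] treated general linear masks in the proportional limit; see also [14]. The overlap factor in our formula has a counterpart in both [13] and [20]. For a single ridge-regularized predictor there are non-asymptotic approximations, for regression in a dimension-free form [5] and for FLD under bounds on the spectrum [24]. Ensembles that select their projections using the data [4] are outside our scope.

Here we prove a finite-sample, two-sided bound for an arbitrary ensemble. The analysis in [7] fixes the training set and averages over Gaussian projections. We instead fix the projections and use the randomness of the training set. After whitening, each member inverts a compression of one standard Wishart matrix, and two members interact through the overlap of their subspaces. The difficulty is that averaging can make the ensemble's weight vector far shorter than those of its members, so approximating each member well is not enough. Our remainder shrinks with the norm of the average projector, which lets the result remain accurate when $d$ is arbitrarily large compared with $N$.

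Section 2 fixes notation and Section 3 states the results, which are proved in Section 4. Section 5 gives a version with numerical constants and two applications. We close with open questions.

## 2. Preliminaries

The training set contains $N_y\geqslant2$ independent points from $\mathcal N(\mu_y,\Sigma)$ for $y\in\{0,1\}$, where $\Sigma$ is positive definite and $N=N_0+N_1<d$. A query point comes from class $y$ with probability $\pi_y$. Let $\hat\mu_0,\hat\mu_1,\hat\Sigma$ be the maximum likelihood estimates.

An *ensemble* is a probability measure $\nu$ on $k\times d$ matrices of rank $k$, chosen independently of the training set. Its decision rule is
$$
\hat h_\nu(x)=\mathbf 1\left\{(\hat\mu_1-\hat\mu_0)^T\Big[\int R^T(R\hat\Sigma R^T)^{-1}R\,d\nu\Big]\Big(x-\frac{\hat\mu_0+\hat\mu_1}2\Big)>0\right\}.
$$
We write $\mathrm{err}(\nu)$ for its error probability given the training set.

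A measure with finite support is a finite ensemble. The law of a matrix with i.i.d. $\mathcal N(0,1)$ entries gives the *converged Gaussian ensemble*. We call $\nu$ *isotropic* if $\int R^T(RR^T)^{-1}R\,d\nu=(k/d)I$. By symmetry, this includes Gaussian matrices, random subspaces, and the sign and sparse matrices of [1] conditioned on having rank $k$.

Write $\kappa(\cdot)$ for the condition number, $\Phi$ for the standard Gaussian c.d.f., and
$$
n=N-2,\quad m=n-k-1,\quad \tau^2=\frac1{N_0}+\frac1{N_1},\quad \theta=\Sigma^{-1/2}(\mu_1-\mu_0),\quad \Delta=\|\theta\|.
$$
With $t_0=\log(5/\delta)$, Theorem 3.2 of [7] states that the converged Gaussian ensemble satisfies
$$
\mathrm{err}\leqslant\sum_y\pi_y\Phi\left(-c_0\Big[\sqrt{\Delta^2+\tau^2d}-\tau\sqrt{2t_0}\Big]_++\frac{\sqrt d+\sqrt{2t_0}}{\sqrt{N_y}}\right)\tag{2.1}
$$
with probability at least $1-\delta$. Here, for $\sqrt n>\sqrt k+\sqrt{2t_0}$,
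$$
c_0=\frac{\sqrt{\bar\kappa}}{1+\bar\kappa},\qquad 
\bar\kappa=\frac{(\sqrt n+\sqrt d+\sqrt{2t_0})^2\,(1+\kappa(\Sigma)n/k)}{(\sqrt n-\sqrt k-\sqrt{2t_0})^2}\geqslant\frac{16\kappa(\Sigma)d}{n}.
$$
If $N_0=N_1$, the right side of (2.1) is therefore below $1/2$ only when $\Delta^2>28\,\kappa(\Sigma)(d/N)^2$.

To state our results, associate with each $R$ the rank $k$ orthogonal projector
$$
P=\Sigma^{1/2}R^T(R\Sigma R^T)^{-1}R\Sigma^{1/2}.
$$
Single integrals below are over $P$ with respect to $\nu$, and double integrals are over $(P_1,P_2)$ with respect to $\nu\otimes\nu$. The *overlap* of two members is $L=\mathrm{Tr}(P_1P_2)\in[0,k]$. Define
$$
Q=\int P,\qquad q=\|Q\|\leqslant1,\qquad \varphi(x)=\frac{n-1}{n-1-x},
$$
$$
a=\theta^TQ\theta,\qquad b=k\Big(\frac1{N_1}-\frac1{N_0}\Big),\qquad 
\sigma^2=\iint\big(\theta^TP_1P_2\theta+\tau^2L\big)\,\varphi(L).\tag{2.2}
$$
The remainders involve
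$$
A=a+\tau^2k,\qquad B=\theta^TQ^2\theta+\tau^2\mathrm{Tr}\,Q^2,\qquad M_0=\max\Big\{\frac{\Delta^2}a,\frac k{\mathrm{Tr}\,Q^2}\Big\},
$$
$$
r(x)=\sqrt t\,\Big(\sqrt{xA/n}+\tau x\Big).
$$
Statements involving $M_0$ assume $a>0$.

**Standing assumptions.** We fix $\eta\in(0,1)$ and take $1\leqslant k\leqslant(1-\eta)n$. For $\delta\in(0,1)$ we put $t=\log(12/\delta)$ and assume $t\leqslant\eta n/20$. The letter $C$ denotes constants that depend only on $\eta$. In particular they are absolute for the choice $k=n/2$ recommended in [7].

## 3. Theory

We have four theorems. The first is the main result and locates the error of any ensemble. The second evaluates it for the ensemble of [7], and the third treats ensembles of finitely many random members. The fourth shows that the resulting guarantees are sharp.

**Theorem 3.1 (Two-sided tail bound for any ensemble).** *For every $d$, $\Sigma$, $\mu_0$, $\mu_1$ and $\nu$, with probability at least $1-\delta$ over the training set,*
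$$
\mathrm{err}(\nu)=\sum_{y=0}^1\pi_y\,\Phi\left(-\frac{a+(-1)^yb+\zeta_y}{2(\sigma+\zeta)}\right),\tag{3.1}
$$
*where $\sigma+\zeta>0$ and*
$$
|\zeta|\leqslant C\,r(q),\qquad |\zeta_y|\leqslant C\sqrt{t/n}\,(a+|b|)+C\tau\sqrt t\,\big(\sigma+r(q)\big).
$$

In (3.1), $a$ is the class separation retained by an average member and $b$ is the offset caused by class imbalance. The variance $\sigma^2$ charges each pair of members according to their overlap. For a single member the formula reduces to the classical large-dimensional approximation for FLD; see [19].

Lemma 4.1 below shows that
$$
\frac{r(x)}\sigma\leqslant2\sqrt{\frac{t\,xM_0}k}\quad(0<x\leqslant1),\qquad qM_0\leqslant\min\{M_0,\kappa(Q)\}.\tag{3.2}
$$
Suppose $k$, $N_0$ and $N_1$ are of order $N$, and that *either* $\kappa(Q)$ *or* $M_0$ is bounded. Then $|\zeta|/\sigma$ and $|\zeta_y|/(a+|b|+\sigma)$ are $O(\sqrt{t/N})$, however large $d$ is. The first alternative covers well-conditioned covariances. The second covers decaying spectra, with arbitrarily large condition number (Section 5.2). The order $N^{-1/2}$ is the best possible for the arguments of $\Phi$, because each contains an independent $\mathcal N(0,1/N)$ term; see (4.1).

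**Theorem 3.2 (Converged ensembles).**

*(i) For the converged Gaussian ensemble and every $\Sigma$,*
$$
\left|\frac{\sigma^2}{\varphi(\mathrm{Tr}\,Q^2)\,B}-1\right|\leqslant C\sqrt{\frac{\log(2M_0)}n}.
$$

*(ii) Put $(K,d')=(\kappa(\Sigma),\,d+k^2/m)$ for the converged Gaussian ensemble, and $(K,d')=(\kappa(\Sigma)^2,\,\varphi(k)d)$ for any other isotropic ensemble. Then $\kappa(Q)\leqslant K$. Moreover, let $\varepsilon=C\tau\sqrt t$ and*
$$
\gamma=\frac{(1-\varepsilon)\Delta^2-Kd\,|1/N_0-1/N_1|}{2\sqrt{\varphi(k)K\Delta^2+K^2\tau^2d'}}-\varepsilon .
$$
*If $\gamma>0$, then $\mathrm{err}(\nu)\leqslant\Phi(-\gamma)$ with probability at least $1-\delta$.*

Part (ii) uses the same parameters as (2.1). For balanced classes and Gaussian projections it is informative once $\Delta^2$ is of order $\kappa(\Sigma)\sqrt{d/N}$. It also provides the guarantee for random subspace ensembles asked for in [7].

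**Theorem 3.3 (Finite ensembles).** *Let $\hat\nu$ be the empirical measure of $M\geqslant M_0t$ independent draws from $\nu$, and let $q_M=\min\{1,\,2q+(t+\log d)/M\}$. With probability at least $1-2\delta$ over the projections and the training set, $\mathrm{err}(\hat\nu)$ has the form (3.1), with the $a,b,\sigma$ of $\nu$ and with*
$$
|\zeta|\leqslant C\sigma\sqrt{\frac{M_0t}M}+C\,r(q_M),
$$
$$
|\zeta_y|\leqslant Ca\sqrt{\frac{M_0t}M}+C\sqrt{t/n}\,(a+|b|)+C\tau\sqrt t\,\big(\sigma+r(q_M)\big).
$$

Thus $M_0$ governs the ensemble size. For Gaussian projections $M_0\leqslant\kappa(\Sigma)d/k$, and it can be much smaller. Ensembles with $M<M_0t$ are covered by applying Theorem 3.1 directly to $\hat\nu$.

**Theorem 3.4 (Sharpness).** *Let $N_0=N_1$, $\pi_0=\pi_1$, $N\to\infty$ and $d/N\to\infty$. Fix $c>0$, let $\kappa\geqslant1$ vary arbitrarily with $N$, and let $\Delta^2=4c\kappa\sqrt{d/N}$.*

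*(i) Consider all problems with Mahalanobis distance $\Delta$ and $\kappa(\Sigma)\leqslant\kappa$. The smallest worst-case expected error of any learning rule tends to $\Phi(-c)$. The bound of Theorem 3.2(ii) for the converged Gaussian ensemble, with $t=\log N$, has the same limit.*

*(ii) Suppose $\Sigma=I$, $\kappa=1$ and $\log d=o(k)$. The error of an ensemble of $M$ independent Gaussian projections tends in probability to $\Phi(-c)$ if $Mk/d\to\infty$, and to $1/2$ if $Mk/d\to0$.*

The scale $\sqrt{d/N}$ is classical for known spherical covariance [19], and worst-case analysis under a condition number bound follows [2]. Part (ii) proves, for spherical classes, that the order $M\asymp d/k$ suggested by the experiments in [7] is the correct threshold.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

We first express the error through one random matrix $G$. We then show that the relevant functions of $G$ concentrate, and compute the second moment that determines $\sigma$. The Frobenius inner product is written $\langle\cdot,\cdot\rangle$.

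#### 4.1.1. The error for a fixed training set

Let $\xi_y=\Sigma^{-1/2}(\hat\mu_y-\mu_y)$ and $\alpha=(N_0-N_1)/N$. Standard Gaussian sampling theory gives
$$
N\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=W=ZZ^T,\qquad \xi_1-\xi_0=\tau g,\qquad \xi_0+\xi_1=\alpha\tau g+2g'/\sqrt N,
$$
where $Z\in\mathbb R^{d\times n}$ and $g,g'\in\mathbb R^d$ are independent and standard Gaussian.

Write $P=VV^T$ with $V^TV=I_k$, and set
$$
H_P=V(V^TWV)^{-1}V^T,\qquad G=m\int H_P,\qquad u=\theta+\tau g,\qquad v=Gu.
$$
Then $H_PWP=P$ and $H_PWH_P=H_P$. The inverse Wishart mean gives $\mathrm EH_P=P/m$, so $\mathrm EG=Q$.

Since $\Sigma^{1/2}R^T(R\hat\Sigma R^T)^{-1}R\Sigma^{1/2}=NH_P$, the whitened weight vector of the ensemble is a positive multiple of $v$, which is almost surely nonzero. As in Lemma 4.3 of [7], it follows that $\mathrm{err}(\nu)=\sum_y\pi_y\Phi(-T_y/(2\|v\|))$, where
$$
\begin{aligned}
T_y&=v^T\big(\theta+(-1)^y(\xi_0+\xi_1)\big)\\
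&=\theta^TG\theta+\big(1+(-1)^y\alpha\big)\tau\,\theta^TGg+(-1)^y\Big(\alpha\tau^2g^TGg+\frac{2v^Tg'}{\sqrt N}\Big).
\end{aligned}\tag{4.1}
$$
Note that $\alpha\tau^2k=b$.

#### 4.1.2. Geometry of the projectors

For a fixed matrix $U$ with $d$ rows, put
$$
A_U=\int\|PU\|_F^2,\qquad \omega_U^2=qA_U,\qquad \sigma_U^2=\iint\langle P_1U,P_2U\rangle\,\varphi(L).
$$
For $U_*=[\theta,\ \tau I]$ we have $A_{U_*}=A$, $\sigma_{U_*}=\sigma$ and $\|QU_*\|_F^2=B$.

For any fixed $Y$ and $P_2$ we have $\int\|PY\|_F^2\leqslant q\|Y\|_F^2$ and $\mathrm{Tr}(QP_2)\leqslant kq$. Since $L\leqslant k$, this gives
$$
\iint\|P_2P_1U\|_F^2\leqslant\omega_U^2,\qquad \iint L^j\|P_2U\|_F^2\leqslant k^j\omega_U^2\quad(j\geqslant1).\tag{4.2}
$$
If matrices $Y_P$ satisfy $PY_P=Y_P$, then $\langle Y,\int Y_P\rangle=\int\langle PY,Y_P\rangle$, and Cauchy–Schwarz gives
$$
\Big\|\int Y_P\Big\|_F^2\leqslant q\int\|Y_P\|_F^2.\tag{4.3}
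$$

**Lemma 4.1 (Size of the variance).** *We have $\|QU\|_F^2\leqslant\sigma_U^2\leqslant\varphi(k)\omega_U^2$. Also $A\leqslant M_0B$ and $\Delta^2+\tau^2k\leqslant M_0^2B$, and (3.2) holds.*

*Proof.* Expand $\varphi(L)=\sum_{j\geqslant0}(L/(n-1))^j$ and define the Hilbert space valued map
$$
\Psi(P)=\bigoplus_{j\geqslant0}(n-1)^{-j/2}\,PU\otimes P^{\otimes j}.\tag{4.4}
$$
Then $\sigma_U=\|\int\Psi(P)\|$. The component $j=0$ has squared norm $\|QU\|_F^2\leqslant\omega_U^2$, which gives the lower bound.

For $j\geqslant1$, use $|\langle P_1U,P_2U\rangle|\leqslant\|P_2P_1U\|_F\|P_2U\|_F$. Cauchy–Schwarz and (4.2) give $\iint\langle P_1U,P_2U\rangle L^j\leqslant k^j\omega_U^2$. Summing over $j$ proves the upper bound.

Next, $a^2\leqslant\Delta^2\,\theta^TQ^2\theta$, so $a\leqslant M_0\,\theta^TQ^2\theta$ and hence $A\leqslant M_0B$. Since $M_0\geqslant1$, we also have $\Delta^2+\tau^2k\leqslant M_0A$. Finally, $\tau^2\leqslant A/k$ gives
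$$
r(x)^2\leqslant4txA/k\qquad(0<x\leqslant1).\tag{4.5}
$$
Together with $B\leqslant\sigma^2$, $q\leqslant1$ and $M_0\leqslant1/\lambda_{\min}(Q)$, this proves (3.2). □

#### 4.1.3. Concentration

We use two published inequalities.

- If $X$ is a $k\times n$ standard Gaussian matrix with $n-k\geqslant4$, then $\Pr\{\|X^+\|\geqslant es\sqrt n/(n-k+1)\}\leqslant s^{-(n-k+1)}$ for $s\geqslant1$ [8, Proposition 10.4]. For $k=1$ this follows from the Chernoff bound for $\chi_n^2$.
- If $F$ is a function of a standard Gaussian vector and lies in the Gaussian Sobolev space $W^{1,p}$ with $p\geqslant2$, then $\|F-\mathrm EF\|_{L^p}\leqslant C\sqrt p\,\big\|\|\nabla F\|\big\|_{L^p}$ [18].

Put $w_P=n\|H_P\|$. The first inequality implies
$$
\Pr\{w_P\geqslant e^2\eta^{-2}s\}\leqslant s^{-\eta n/2}\quad(s\geqslant1),\qquad \|w_P\|_{L^p}\leqslant C\quad(1\leqslant p\leqslant\eta n/4).\tag{4.6}
$$
Our standing assumptions ensure that $\eta n/4\geqslant\max\{12,5t\}$.

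These moments justify the differentiations and integrations by parts below. Indeed, replace $(V^TWV)^{-1}$ by $(V^TWV+\lambda I)^{-1}$. As $\lambda\downarrow0$, the resulting smooth functions and their derivatives converge almost everywhere. They are dominated by multiples of $w_P$ and $w_P^{3/2}$ respectively.

**Lemma 4.2 (Fluctuations of $G$).** *For $2\leqslant p\leqslant t$,*
$$
\big\|\,\|GU\|_F-\mathrm E\|GU\|_F\big\|_{L^p}\leqslant C\sqrt{p/n}\;\omega_U,\qquad 
\big\|\mathrm{Tr}(U^TGU)-A_U\big\|_{L^p}\leqslant C\sqrt{p/n}\;A_U.
$$
*Furthermore, $\|G\|\leqslant C(q+\sqrt{q/n})$ with probability at least $1-e^{-t}$.*

*Proof.* Since $dH_P=-H_P(dW)H_P$, we have
$$
\nabla_Z\langle Y,H_PU\rangle=-H_P(YU^T+UY^T)H_PZ.
$$
Using $\|H_PZ\|=\|H_P\|^{1/2}$, we obtain
$$
\|\nabla_Z\langle Y,GU\rangle\|_F\leqslant\frac2{\sqrt n}\int w_P^{3/2}\,\|PY\|_F\|PU\|_F.
$$
Taking the supremum over $\|Y\|_F=1$ shows that the gradient of $\|GU\|_F$ has squared norm at most $(4q/n)\int w_P^3\|PU\|_F^2$. By Minkowski's inequality and (4.6), the $L^{p/2}$ norm of this quantity is at most $C\omega_U^2/n$. This proves the first claim. Taking $Y=U$ proves the second in the same way.

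For the last claim, let $J=\int w_P^2\,\mathbf 1\{w_P>e^3\eta^{-2}\}$. For every unit vector $x$,
$$
x^TGx\leqslant\int w_P\|Px\|^2\leqslant e^3\eta^{-2}q+\sqrt{qJ}.
$$
Cauchy–Schwarz and (4.6) give $\mathrm EJ\leqslant Ce^{-\eta n/4}$. By Markov's inequality, $J\leqslant Ce^{t-\eta n/4}\leqslant C/n$ with probability at least $1-e^{-t}$. □

#### 4.1.4. The second moment

The next lemma is the main step. Its remainder carries the factor $q$, which can be as small as $k/d$.

**Lemma 4.3 (Interaction of two members).** $\ \big|\mathrm E\|GU\|_F^2-\sigma_U^2\big|\leqslant C\omega_U^2/n$.

*Proof.* Fix $P_1,P_2$. Abbreviate $H_i=H_{P_i}$, $w_i=w_{P_i}$, $X_i=H_iU$ and $\omega=\omega_U$.

*An exact identity.* Let $f$ be a column of $U$, let $x_i=H_if$, and let $z_s$ be column $s$ of $Z$. Since $H_1WP_1=P_1$,
$$
f^TP_1x_2=x_1^TZZ^TP_1x_2=\sum_{j,s}Z_{js}\,(x_1)_j\,(z_s^TP_1x_2).
$$
We apply Gaussian integration by parts to each $Z_{js}$, using
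$$
\partial x_i/\partial Z_{js}=-H_ie_j\,(z_s^Tx_i)-H_iz_s\,(x_i)_j.
$$
After summing over $j$ and $s$, the three factors contribute as follows:

- differentiating $x_1$ gives $-\mathrm{Tr}(H_1)\,f^TP_1x_2-x_1^Tx_2$;
- differentiating $z_s$ gives $n\,x_1^Tx_2$;
- differentiating $x_2$ gives $-x_2^TWP_1H_2x_1-\mathrm{Tr}(P_1H_2W)\,x_1^Tx_2$.

Put $\beta_1=\mathrm{Tr}H_1-k/m$ and $\beta_2=\mathrm{Tr}(P_1H_2W)-L$. Sum over the columns of $U$, and use $1+k/m=(n-1)/m$ and $\mathrm EX_2=P_2U/m$. This gives
$$
(n-1-L)\,\mathrm E\langle X_1,X_2\rangle=\frac{n-1}{m^2}\langle P_1U,P_2U\rangle+I_1+I_2+I_3,
$$
where
$$
I_1=\mathrm E\,\beta_1\langle P_1U,X_2\rangle,\qquad I_2=\mathrm E\,\beta_2\langle X_1,X_2\rangle,\qquad I_3=\mathrm E\langle P_2P_1WX_2,\,H_2X_1\rangle.
$$
Multiply by $m^2/(n-1-L)$ and integrate over $P_1,P_2$. For the term $I_1$, write
$$
\frac1{n-1-L}=\frac1{n-1}\Big(1+\frac L{n-1-L}\Big).
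$$
Since $n-1-L\geqslant m$, we obtain
$$
\big|\mathrm E\|GU\|_F^2-\sigma_U^2\big|\leqslant n\left(\Big|\iint I_1\Big|+\iint\frac Lm|I_1|+\iint|I_2|+\iint|I_3|\right).
$$
It remains to bound each of the four terms by $C\omega^2/n^2$. We will use
$$
\iint\mathrm E\|P_2X_1\|_F^2\leqslant q\int\mathrm E\|H_PU\|_F^2\leqslant C\omega^2/n^2.\tag{4.7}
$$

*The two terms in $I_1$.* The gradient of $\mathrm{Tr}H_1$ has squared norm $4\mathrm{Tr}H_1^3\leqslant4kw_1^3/n^3$. Hence $\|\beta_1\|_{L^2}\leqslant C/n$. Also $\mathrm E\|GU\|_F^2\leqslant C\omega^2$, by (4.3) and (4.6). Integrating over $P_2$ first gives
$$
\Big|\iint I_1\Big|=\frac1m\Big|\mathrm E\int\beta_1\langle P_1U,P_1GU\rangle\Big|\leqslant\frac C{n^2}\sqrt{A_U}\sqrt{q\,\mathrm E\|GU\|_F^2}\leqslant\frac{C\omega^2}{n^2}.
$$
For the second term, $|I_1|\leqslant Cn^{-2}\|P_2P_1U\|_F\|P_2U\|_F$. Cauchy–Schwarz and (4.2) give $\iint L|I_1|\leqslant Ck\omega^2/n^2$, and $k/m\leqslant C$.

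*The term $I_2$.* Condition on $P_2Z$. This fixes $H_2$ and $H_2Z$, while $(I-P_2)Z$ remains an independent Gaussian matrix. Since $H_2WP_2=P_2$,
$$
\beta_2=\langle P_1H_2Z,\,(I-P_2)Z\rangle.
$$
This is conditionally centred, with variance at most $\mathrm{Tr}(P_1H_2)\leqslant Lw_2/n$. Therefore, by (4.2),
$$
\iint\mathrm E\,\beta_2^2\|X_2\|_F^2\leqslant\frac C{n^3}\iint L\|P_2U\|_F^2\leqslant\frac{C\omega^2}{n^2}.
$$
As $|\langle X_1,X_2\rangle|\leqslant\|P_2X_1\|_F\|X_2\|_F$, the required bound follows from Cauchy–Schwarz and (4.7).

*The term $I_3$.* We have
$$
WX_2=P_2U+(I-P_2)Z\,(Z^TX_2).
$$
Here $Z^TX_2$ is determined by $P_2Z$, and $\|Z^TX_2\|_F^2\leqslant w_2\|P_2U\|_F^2/n$. Since $\|P_2P_1\|_F^2=L$,
$$
\mathrm E\big[\|P_2P_1WX_2\|_F^2\,\big|\,P_2Z\big]\leqslant\|P_1P_2U\|_F^2+\frac{Lw_2}n\|P_2U\|_F^2.
$$
By (4.2) and (4.6), $\iint\mathrm E\,\|H_2\|^2\|P_2P_1WX_2\|_F^2\leqslant C\omega^2/n^2$. Finally $\|H_2X_1\|_F\leqslant\|H_2\|\,\|P_2X_1\|_F$, so Cauchy–Schwarz and (4.7) complete the proof. □

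#### 4.1.5. Completing the proof

Let $S=\|GU_*\|_F$, so that $S^2=\|G\theta\|^2+\tau^2\|G\|_F^2=\mathrm E[\|v\|^2\mid Z]$. Lemma 4.3, together with Lemma 4.2 for $p=2$, gives $|\mathrm ES-\sigma|\leqslant C\sqrt{qA/n}$.

Now use Lemma 4.2 with $p=t$ and $U=U_*,\theta,I$, and apply Markov's inequality. Outside an event of probability $4e^{-t}$,
$$
|S-\sigma|\leqslant Cr(q),\qquad \tau\sqrt t\,\|G\|\leqslant Cr(q),
$$
$$
|\theta^TG\theta-a|\leqslant Ca\sqrt{t/n},\qquad |\mathrm{Tr}\,G-k|\leqslant Ck\sqrt{t/n}.
$$
The second bound uses $\tau^2\leqslant A$.

Condition on such a $Z$. As a function of $g$, $\|v\|$ is $\tau\|G\|$-Lipschitz, so its mean is within $\tau\|G\|$ of $S$. By Gaussian concentration [3] and the quadratic form inequality of [12, Lemma 1], each of the following fails with probability at most $2e^{-t}$:
$$
\big|\|v\|-S\big|\leqslant(1+\sqrt{2t})\,\tau\|G\|,\qquad |\theta^TGg|\leqslant\sqrt{2t}\,\|G\theta\|,
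$$
$$
|g^TGg-\mathrm{Tr}\,G|\leqslant2\sqrt t\,\|G\|_F+2t\|G\|,\qquad |v^Tg'|\leqslant\sqrt{2t}\,\|v\|.
$$
Put $\zeta=\|v\|-\sigma$ and $\zeta_y=T_y-a-(-1)^yb$. Substituting in (4.1), and using $\|G\theta\|\leqslant S$, $\tau\|G\|_F\leqslant S$ and $2/\sqrt N\leqslant\tau$, gives the stated bounds. The total failure probability is at most $12e^{-t}=\delta$. □

### 4.2. Proof of Theorem 3.2

For Gaussian projections, rotation invariance lets us take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The law of $P$ is then invariant under conjugation by diagonal sign matrices, so $Q=\mathrm{diag}(q_1,\dots,q_d)$, as observed in [15]. In this section $\mathrm E$ denotes expectation over the projections.

**Lemma 4.4 (Concentration of the overlap).** *For Gaussian projections, $\mathrm EL=\mathrm{Tr}\,Q^2$, $\mathrm{Var}\,L\leqslant2kq$, and $\mathrm Ee^{s(L-\mathrm EL)}\leqslant e^{ks^2/4}$ for all real $s$.*

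*Proof.* The overlap is a function of $2k$ independent rows. Deleting a row of $R_1$ lowers it by $x^TP_2x\in[0,1]$, where $x$ is a unit vector independent of $P_2$. Thus $\mathrm E(x^TP_2x)^2\leqslant\mathrm E\,x^TQx\leqslant q$. The same holds for the rows of $R_2$. The Efron–Stein and bounded differences inequalities [3] give the two bounds. □

#### 4.2.1. Part (i)

Conjugating both projectors by the same sign matrix leaves $L$ unchanged, so $\mathrm E[P_1P_2\varphi(L)]$ is diagonal. Write
$$
(P_1P_2)_{jj}=(P_1)_{jj}(P_2)_{jj}+y_j,\qquad y_j=\sum_{l\ne j}(P_1)_{jl}(P_2)_{jl}.
$$
By Cauchy–Schwarz, $y_j^2\leqslant(P_1)_{jj}(P_2)_{jj}$. Changing the sign of coordinate $j$ in $P_1$ alone preserves the joint law, and sends $(y_j,L)$ to $(-y_j,L-4y_j)$. Since $0\leqslant\varphi'\leqslant C/n$ on $[0,k]$,
$$
|\mathrm E\,y_j\varphi(L)|=\tfrac12\big|\mathrm E\,y_j\big(\varphi(L)-\varphi(L-4y_j)\big)\big|\leqslant Cq_j^2/n.
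$$
Therefore $|\sigma^2-\mathrm E\,Y\varphi(L)|\leqslant CB/n$, where
$$
Y=\sum_j\theta_j^2(P_1)_{jj}(P_2)_{jj}+\tau^2L .
$$
We have $\mathrm EY=B$, and $0\leqslant Y\leqslant M_0^2B$ by Lemma 4.1. Apply Jensen's inequality under the probability measure with density $Y/B$. For $s>0$, Lemma 4.4 gives
$$
s\,\frac{\mathrm E\,Y|L-\mathrm EL|}B\leqslant\log\frac{\mathrm E\,Ye^{s|L-\mathrm EL|}}B\leqslant\log(2M_0^2)+\frac{ks^2}4.
$$
Optimizing over $s$ yields $\mathrm E\,Y|L-\mathrm EL|\leqslant B\sqrt{k\log(2M_0^2)}$. Using $\varphi'\leqslant C/n$ once more proves (i).

#### 4.2.2. Part (ii)

*The condition number of $Q$.* For isotropic $\nu$, comparing $R\Sigma R^T$ with multiples of $RR^T$ gives
$$
\frac kd\,\frac{\Sigma}{\lambda_{\max}(\Sigma)}\preccurlyeq Q\preccurlyeq\frac kd\,\frac\Sigma{\lambda_{\min}(\Sigma)}.
$$
Hence $\kappa(Q)\leqslant\kappa(\Sigma)^2$.

For Gaussian projections, $q_j=\lambda_j\,\partial F/\partial\lambda_j$ with $F(\lambda)=\mathrm E\log\det(R\Sigma R^T)$; compare [15]. The function $F$ is symmetric and concave, so $\lambda_i\geqslant\lambda_j$ implies $q_i/\lambda_i\leqslant q_j/\lambda_j$. By the Cauchy–Binet formula it is also convex in $(\log\lambda_j)_j$, so $\lambda_i\geqslant\lambda_j$ implies $q_i\geqslant q_j$. Hence $\kappa(Q)\leqslant\kappa(\Sigma)$.

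*The variance.* Let $\bar\sigma^2=\varphi(k)qa+\tau^2q^2d'$, and note that $k=\mathrm{Tr}\,Q\leqslant qd$. When $d'=\varphi(k)d$, Lemma 4.1 gives $\sigma\leqslant\bar\sigma$. In the Gaussian case, Lemma 4.1 with $U=\theta$ bounds the first part of (2.2) by $\varphi(k)qa$. For the second part, Lemma 4.4 and $\mathrm EL\leqslant kq$ give
$$
\mathrm E\,L\varphi(L)\leqslant\mathrm EL+\frac{\mathrm EL^2}m\leqslant kq+\frac{k^2q^2+2kq}m\leqslant\Big(1+\frac2m\Big)q^2d'.
$$
In both cases $\sigma^2\leqslant(1+2/m)\bar\sigma^2$ and $r(q)\leqslant2\bar\sigma\sqrt{t/n}$.

*The error.* The assumption $\gamma>0$ forces $\varepsilon<1$. Recall that $1/n\leqslant\tau^2$. If the constant in $\varepsilon$ is large enough, then on the event of Theorem 3.1,
$$
\|v\|\leqslant(1+\varepsilon/2)\bar\sigma,\qquad \frac{T_y}{1+\varepsilon/2}\geqslant(1-\varepsilon)a-|b|-\varepsilon\bar\sigma.
$$
The ratio $((1-\varepsilon)a-|b|)/(2\bar\sigma)$ increases with $a$. Since $a\geqslant q\Delta^2/K$ and $|b|\leqslant qd\,|1/N_0-1/N_1|$, this ratio is at least $\gamma+\varepsilon$. Hence $T_y>0$ and $T_y/(2\|v\|)\geqslant\gamma$ for both classes. □

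### 4.3. Proof of Theorem 3.3

Hats denote quantities computed from $\hat\nu$. We use Pinelis' inequality in the form of [22, Lemma 2]. Let i.i.d. random elements of a Hilbert space have norm at most $D$ and mean squared norm at most $s^2$. Then, with probability at least $1-2e^{-t}$, the mean of $M$ of them is within $2Dt/M+\sqrt{2s^2t/M}$ of its expectation.

Apply this to the map (4.4) with $U=U_*$. By Lemma 4.1,
$$
\|\Psi(P)\|^2=\varphi(k)(\theta^TP\theta+\tau^2k)\leqslant CM_0^2\sigma^2,\qquad \int\|\Psi(P)\|^2=\varphi(k)A\leqslant CM_0\sigma^2.
$$
Apply it also to $\theta^TP\theta$, which lies in $[0,M_0a]$ and has second moment at most $M_0a^2$. As $M\geqslant M_0t$, we obtain
$$
|\hat\sigma-\sigma|\leqslant C\sigma\sqrt{M_0t/M},\qquad |\hat a-a|\leqslant Ca\sqrt{M_0t/M}.
$$
The matrix Chernoff bound [23] for sums of independent projectors gives $\Pr\{M\hat q\geqslant x\}\leqslant d\exp((e-1)Mq-x)$. Thus, for every $M$,
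$$
\Pr\{\hat q>q_M\}\leqslant e^{-t}.\tag{4.8}
$$
On these events $\hat r(\hat q)\leqslant Cr(q_M)$. Now condition on the projections and apply Theorem 3.1 to $\hat\nu$. The total failure probability is at most $5e^{-t}+\delta\leqslant2\delta$. □

### 4.4. Proof of Theorem 3.4

#### 4.4.1. Part (i)

Put $D^2=\Delta^2/\kappa=4c\sqrt{d/N}$. In Theorem 3.2(ii) take $t=\log N$, so that $\varepsilon\to0$ and $\delta\to0$. Uniformly over the problems considered,
$$
\gamma\geqslant\frac{(1-\varepsilon)D^2}{2\sqrt{\varphi(k)D^2+4(d+k^2/m)/N}}-\varepsilon\longrightarrow c.
$$

For the lower bound, draw $\vartheta$ uniformly from the unit sphere and set
$$
\mu_1=-\mu_0=D\vartheta/2,\qquad \Sigma=I-(1-1/\kappa)\vartheta\vartheta^T.
$$
This problem has condition number $\kappa$ and Mahalanobis distance $\Delta$. Let subscripts $\parallel$ and $\perp$ denote components in the span of the training points and in its orthogonal complement. We reveal $\vartheta_\parallel$ to the learner, which cannot increase the optimal error.

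The likelihood depends on $\vartheta$ only through its inner products with the training points. So, given the training set and $\vartheta_\parallel$, the direction $f$ of $\vartheta_\perp$ is uniform in the complement. For a query $x$, the pair $(x_\parallel,\|x_\perp\|^2)$ is therefore sufficient for the label.

Now $\|x_\perp\|^2=(f^Tx)^2+\chi^2_{d-N-1}$, where the last term is independent of $(x_\parallel,f^Tx)$ and $\mathrm E(f^Tx)^2\leqslant1+D^2/4$. The density of this chi-squared variable is unimodal and bounded by $C/\sqrt{d-N}$. Deleting $(f^Tx)^2$ thus changes each class-conditional law by at most $C(1+D^2)/\sqrt{d-N}=o(1)$ in total variation.

After the deletion, only $x_\parallel$ carries information. Its two class-conditional laws are Gaussian with a common covariance. Their squared Mahalanobis distance is at most $D^2s$, where $s=\|\vartheta_\parallel\|^2/(1-\|\vartheta_\parallel\|^2)$. Every rule therefore has average error at least $\mathrm E\,\Phi(-D\sqrt s/2)-o(1)$.

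Let $z\in\mathbb R^N$ list the coordinates of the training points along $\vartheta$. Their remaining coordinates form an independent $(d-1)\times N$ standard Gaussian matrix $X$. Then $\|\vartheta_\parallel\|^2=z^T(zz^T+X^TX)^{-1}z$, and the Sherman–Morrison formula gives $s=z^T(X^TX)^{-1}z$. Hence
$$
\mathrm Es\leqslant\frac{N(1+D^2/4)}{d-N-2}.
$$
The function $s\mapsto\Phi(-D\sqrt s/2)$ is convex and decreasing. By Jensen's inequality the average error is at least $\Phi(-c)-o(1)$, as required.

#### 4.4.2. Part (ii)

Here $Q=(k/d)I$, $M_0=d/k$, $b=0$ and $\Delta^2=o(\tau^2d)$. Let $t\to\infty$ so slowly that $t(t+\log d)=o(k)$.

Suppose $Mk/d\to\infty$, and require also that $t=o(Mk/d)$. Theorem 3.2(i) gives $a/(2\sigma)\to c$. Since $q_MM_0\leqslant2+t+\log d$, (3.2) gives $r(q_M)/\sigma\to0$. Theorem 3.3 now gives the limit $\Phi(-c)$.

Suppose $Mk/d\to0$. Overlaps are non-negative, so $\hat\sigma^2\geqslant\tau^2\mathrm{Tr}\,\hat Q^2\geqslant\tau^2k/M$. Also $\mathrm E\hat a=k\Delta^2/d$. Thus
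$$
\hat a/\hat\sigma=O_P\big(\sqrt{Mk/d}\big),\qquad \hat A=(1+o_P(1))\,\tau^2k.
$$
By (4.5) and (4.8), $\hat r(\hat q)^2/\hat\sigma^2=O_P\big(t(t+\log d)/k\big)$. Applying Theorem 3.1 to $\hat\nu$ shows that both arguments of $\Phi$ tend to zero in probability. □

## 5. Remarks

### 5.1. A version with numerical constants

We have not evaluated the constants above. However, inequality (4.3) alone gives a fully explicit bound of the form (2.1), which does not need the standing assumptions on $\eta$ and $t$.

**Proposition 5.1.** *Let $\ell=n-k+1$, let $p$ be an integer with $1\leqslant p<\ell/4$, and let $\nu$ be any ensemble with $\kappa(Q)\leqslant K$. Then (2.1) holds for $\mathrm{err}(\nu)$, with probability at least $1-\delta$, with $c_0$ replaced by*
$$
c_1=\frac{(\ell-4p)^{3/2}\,e^{-t_0/(2p)}}{2\sqrt{Kn}\,\big(\ell+2\sqrt{\ell t_0}+2t_0\big)}.
$$

The proof is in Appendix A. The factor $c_1$ does not depend on $d$, whereas $c_0$ decays like $d^{-1/2}$. For example, take the sizes in the drug discovery experiment of [7], namely $N=800$, $d=91598$ and $k=399$, with $\delta=0.05$. Then $c_0<0.012/\sqrt{\kappa(\Sigma)}$, while $p=12$ gives $c_1>0.19/\sqrt{\kappa(\Sigma)}$ for the same ensemble.

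### 5.2. On the effect of a decaying spectrum

Order the eigenvalues of $\Sigma$ decreasingly. For Gaussian projections and any integer $0\leqslant i\leqslant k-3$,
$$
Q\succcurlyeq\Sigma(\Sigma+\lambda_*I)^{-1},\qquad \lambda_*=\frac{\sum_{l>i}\lambda_l}{k-i-2}.\tag{5.1}
$$
Bounds of this kind are known from sketching [6], and the expected projector also governs averaged compressed least squares [21]. We include a short proof in Appendix B.

Suppose $\lambda_j\asymp j^{-s}$ with $s>1$, and that a fixed fraction of $\Delta^2$ lies in the leading $k$ eigendirections. Taking $i=\lfloor k/2\rfloor$ shows that $q_1,\dots,q_k$ are bounded away from zero, so $M_0=O(1)$. In Theorem 3.3, (3.2) then gives
$$
|\zeta|/\sigma=O\big(\sqrt{t/M}+\sqrt{t/k}\big)
$$
uniformly in $d$, although $\kappa(\Sigma)\asymp d^s$. Accurate classification here needs a number of members independent of $d$, in contrast with the $O(d)$ sufficient size for the whole precision matrix in [10, 11].

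### 5.3. On the effect of overlap

The average projector alone does not determine the error. Let $\Sigma$ be diagonal and let $k$ divide $d$. Compare the converged random subspace ensemble with the ensemble that partitions the features into $d/k$ disjoint blocks. Both have $Q=(k/d)I$, whatever $\kappa(\Sigma)$ is, and for both
$$
\sigma^2=(\Delta^2+\tau^2d)\,\mathrm E[L\varphi(L)]/d .
$$
For random subspaces $L$ is hypergeometric, and $\mathrm E[L\varphi(L)]=(k^2/d)(1+O(k/d+1/n))$. For the partition, $\mathrm E[L\varphi(L)]=\varphi(k)k^2/d$. When $k=n/2\ll d$, the partition therefore retains the same signal with about twice the variance.

## 6. Discussion and Future Work

We have replaced the one-sided bound of [7] by a two-sided bound for arbitrary data-independent ensembles of projected FLDs. It gives the optimal worst-case dependence on dimension and conditioning for Gaussian projections, covers random subspaces, and quantifies the effect of ensemble size on the classifier.

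Three limitations remain. Firstly, the proof uses Gaussian classes with a shared covariance, both for the independence of the sample means and covariance and for integration by parts. Secondly, the constants grow as $k/n$ approaches one. Thirdly, Theorem 3.1 determines the error sharply only when $r(q)$ is small compared with $\sigma$. This can fail when a few large eigenvalues sit above a very wide flat spectrum, and it would be interesting to find the limiting distribution of the error in that case. Extending the overlap formula to projections chosen using the data is also open.

## Appendix

### A. Proof of Proposition 5.1

As in [7], write $T_y=v^T(u+2(-1)^y\xi_y)$. By Cauchy–Schwarz,
$$
\frac{T_y}{2\|v\|}\geqslant\frac{u^Tv}{2\|v\|}-\|\xi_y\|.
$$
Condition on $u$, and let $\nu_u$ have density $\|Pu\|^2/(u^TQu)$ with respect to $\nu$. Where $Pu\ne0$, put
$$
X_P=\frac{u^TH_Pu}{\|Pu\|^2},\qquad Y_P=\frac{\|H_Pu\|^2}{\|Pu\|^2}.
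$$
By (4.3) and $u^TQu\geqslant q\|u\|^2/K$,
$$
\frac{u^Tv}{\|v\|}\geqslant\frac{\|u\|}{\sqrt K}\cdot\frac{\int X_P\,d\nu_u}{\big(\int Y_P\,d\nu_u\big)^{1/2}}.
$$
Block inversion of a Wishart matrix shows that $1/X_P\sim\chi^2_\ell$. It also shows that $Y_P/X_P^2$ is independent of $X_P$ and distributed as $1+\chi^2_{k-1}/\chi^2_{\ell+1}$, with independent chi-squared variables. Hence
$$
\mathrm EY_P^p=\prod_{j=1}^{2p}\frac1{\ell-2j}\ \prod_{j=1}^p\frac{n+1-2j}{\ell+1-2j}\leqslant\Big(\frac n{(\ell-4p)^3}\Big)^p.
$$
Jensen's and Markov's inequalities give $\int Y_P\,d\nu_u\leqslant e^{t_0/p}n/(\ell-4p)^3$, except with probability $e^{-t_0}$.

By Jensen's inequality, the moment generating function of $\int X_P^{-1}d\nu_u$ is at most that of $\chi_\ell^2$. The Chernoff bound of [12] therefore gives, except with probability $e^{-t_0}$,
$$
\Big(\int X_P\,d\nu_u\Big)^{-1}\leqslant\int X_P^{-1}\,d\nu_u\leqslant\ell+2\sqrt{\ell t_0}+2t_0.
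$$
On these two events $u^Tv/(2\|v\|)\geqslant c_1\|u\|$.

Finally, by Lemma 4.4 of [7], each of the three inequalities
$$
\|u\|\geqslant\sqrt{\Delta^2+\tau^2d}-\tau\sqrt{2t_0},\qquad \|\xi_y\|\leqslant\frac{\sqrt d+\sqrt{2t_0}}{\sqrt{N_y}}\quad(y=0,1)
$$
fails with probability at most $e^{-t_0}$. A union bound over the five events completes the proof. □

### B. Proof of (5.1)

Take $\Sigma$ diagonal, so that $Q$ is diagonal. Let $\rho_l\in\mathbb R^k$ be the columns of $R$, fix $j$, and put $T=\sum_{l\ne j}\lambda_l\rho_l\rho_l^T$. By the Sherman–Morrison formula, $P_{jj}=\lambda_j/(\lambda_j+s)$, where
$$
s=\frac1{\rho_j^TT^{-1}\rho_j}=\min\{x^TTx:\ x^T\rho_j=1\}.
$$
Let $\Pi$ be the projector onto the orthogonal complement of $\{\rho_l:l\leqslant i,\ l\ne j\}$. Its rank is at least $k-i$. Choosing $x=\Pi\rho_j/\|\Pi\rho_j\|^2$ gives
$$
\mathrm Es\leqslant\Big(\sum_{l>i}\lambda_l\Big)\,\mathrm E\|\Pi\rho_j\|^{-2}\leqslant\lambda_*.
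$$
Jensen's inequality now yields $q_j\geqslant\lambda_j/(\lambda_j+\lambda_*)$. □
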